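# RECURSIVE RADIAL BASIS FUNCTION NETWORKS DO NOT ESCAPE THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds are proved for recursive radial basis function (RRBF) nets, in which every node has its own receptive field matrix. We give an explicit function on the $d$-dimensional unit cube that is uniformly approximated by a Gaussian net with two hidden layers and polynomially many nodes. For uniformly distributed inputs, every standard (unnormalized) RRBF net with at most $2^d$ nodes has mean integrated absolute error (MIAE) at least $1/3$ on this function. Centers, matrices and weights are unrestricted, and the radial function need only make the nodes integrable. In fixed dimension, the worst-case MIAE of standard nets with $n$ nodes over generalized additive functions with Lipschitz components is at least of order $n^{-3/(d-1)}$, up to a logarithmic factor. For normalized nets with a bounded nonnegative kernel and a denominator that is not too small, an exponential lower bound is obtained in the uniform norm. It extends to the MIAE if the denominator has bounded relative variation, or if the nodes are Gaussian and not too elongated.

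## 1. INTRODUCTION

A hidden unit of a feedforward network usually depends on the input through an inner product or through a distance. Radial basis function (RBF) nets use distances, and Poggio and Girosi [16] proposed to learn the metric along with the other parameters. RBF nets are universal approximators (Park and Sandberg [15]). Their rates of convergence were studied by Girosi and Anzellotti [6] and by Xu, Krzyżak and Yuille [22]. Nets with a separate matrix at every node were analyzed by Krzyżak, Linder and Lugosi [10] and by Mazurek, Krzyżak and Cichocki [12], who called them recursive. The simulations in [12] favor such nets, but the exponent of the rate given there is of order $1/d$.

For general Lipschitz functions this cannot be helped. The question is whether learned receptive fields can exploit simple structure in the regression function. The usual test case is the generalized additive model $g(h_1(x_1)+\dots+h_d(x_d))$. It can be estimated at a one-dimensional rate by splines (Horowitz and Mammen [8]) and, up to logarithms, by multilayer nets (Schmidt-Hieber [19]).

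Known lower bounds do not answer this question. Maiorov [11] and Geuchen et al. [5] treat sums of radial functions and of multivariate ridge functions on full Sobolev classes, which are far larger than the additive class. Mhaskar and Poggio [14] compare deep and shallow Gaussian nets, with converse theorems in terms of the separation of the centers. Exponential lower bounds for particular functions were obtained by Eldan and Shamir [4], Daniely [2], Venturi et al. [20] and Safran, Reichman and Valiant [18]. Recent work treats compactly supported inputs with unrestricted weights (Safran [17]), Gaussian inputs (Bortolotto, Ganacim and Oliveira [1]), and arbitrary square integrable ridge functions on the cube [3]. These results concern inner product units. The hard functions of [2, 4] are in fact single radial nodes with a suitable profile.

In the present paper we show that one hidden layer of radial nodes cannot remove the curse of dimensionality on the additive model, however the receptive fields are chosen. For standard nets the result holds in the MIAE sense with no bound on any parameter. It also covers units that are arbitrary functions of several polynomials. We know of no earlier bound of this kind for free receptive field matrices and unrestricted weights. For normalized nets we need the restrictions stated in Theorem 2.

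The proof starts from the fact that a function of a few polynomials is annihilated by many differential operators with polynomial coefficients. The count of these operators is Kayal's method of shifted partial derivatives [9], devised for exact representation of polynomials. Qualitative obstructions to such superpositions go back to Vitushkin and Henkin [21]. The new step is a localization that turns the count into an $L_1$ estimate on almost all cells of a fine grid. This estimate is unaffected by cancellation between large weights. A piecewise oscillating target of additive form was used earlier in [20].

## 2. RRBF NETS AND HIDDEN UNITS

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with regression function $R(x)=E\{Y|X=x\}$. Throughout, $d\ge2$ and $X$ is uniform on $[0,1]^d$. A net $f_n$ is judged by $E|R(X)-f_n(X)|$. Given a radial function $K$, centers $c_i\in\mathbb R^d$ and positive definite matrices $\Sigma_i$, put

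$$K_i(x)=K\big([x-c_i]^\top\Sigma_i^{-1}[x-c_i]\big).$$

We consider two kinds of RRBF nets with real weights $w_i$:

- standard nets
$$f_n(x)=\sum_{i=1}^n w_iK_i(x),\tag{1}$$

- normalized nets
$$f_n(x)=\frac{1}{Q(x)}\sum_{i=1}^n w_iK_i(x),\qquad Q(x)=\sum_{i=1}^nK_i(x).\tag{2}$$

Nodes with $K(r)=e^{-r}$ are called Gaussian. The *axis ratio* of a node is the square root of the ratio of the largest to the smallest eigenvalue of $\Sigma_i$. Our bounds hold for all admissible values of the parameters, so they apply whether these are sampled, clustered or learned by minimizing an empirical error.

A *unit of type* $(s,t)$ is a function $F(q_1(x),\dots,q_s(x))$ that is integrable on the cube, where $F$ is a real Borel function and $q_1,\dots,q_s$ are real polynomials of degree at most $t$. Different units may have different $F$. An integrable radial node, with its weight, is of type $(1,2)$. A sigmoidal unit is of type $(1,1)$. A bounded radial node multiplied by an affine function is of type $(2,2)$.

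For an integer $m\ge2$ define

$$R_{m,\Lambda}(x)=\cos\Big(\Lambda\sum_{k=1}^d\big(\{mx_k\}-\tfrac12\big)^2\Big),\tag{3}$$

where $\{\cdot\}$ is the fractional part. This is an array of $m^d$ undamped radial waves, one in each subcube of side $1/m$. Its Lipschitz constant is at most $\Lambda m\sqrt d$. We assume

$$T\ge d\log m,\qquad \Lambda\ge C_0\,m^2T^3\log m,\tag{4}$$

where $C_0$ is an absolute constant fixed in Section 4. The parameter $T$ may be taken equal to $d\log m$ except when a larger value is wanted in Theorem 2.

For $\alpha>0$ and $\beta\ge1$, let $\mathcal G(\alpha,\beta)$ be the class of functions $g(\sum_k h_k(x_k))$ with $g$ in the unit ball of the Hölder space of order $\alpha$ on $\mathbb R$, and each $h_k$ in the unit ball of the Hölder space of order $\beta$ on $[0,1]$. Order 1 means Lipschitz.

## 3. LOWER BOUNDS AND RATES OF RRBF NETS

The first theorem applies to nets (1) with $s=1$ and $t=2$.

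**Theorem 1 (standard nets)** *Assume (4), let $1\le s<d$ and $t\ge1$, and let*

$$1\le n\le\frac{m^{d-s}}{(10^5t)^d}.\tag{5}$$

*Then every sum $f_n$ of $n$ units of type $(s,t)$ satisfies*

$$E|R_{m,\Lambda}(X)-f_n(X)|\ge\tfrac13 .$$

The constants have not been optimized. For fixed $d$ the power of $m$ is close to the best possible, since $O(m^d)$ units of type $(2,2)$ give error at most $1/10$. To see this, fill nine tenths of each subcube with disjoint balls and use one unit on each ball.

A Gaussian net with two hidden layers will mean $G(u(x))$, where $u$ and the univariate function $G$ are Gaussian nets of the form (1).

**Corollary 1 (one layer against two)** *Fix $t\ge1$. For every $d\ge2$ there is a function $R$ of the form (3), with Lipschitz constant $O(d^{7/2})$, such that:*

*(a) every sum of at most $2^d$ units of type $(s,t)$ with $s\le d/2$ has MIAE at least $1/3$;*

*(b) for each $0<\delta<1$, a Gaussian net with two hidden layers, diagonal receptive field matrices and $O(d^5/\delta)$ nodes approximates $R$ uniformly within $\delta$.*

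*The implied constants depend only on $t$.*

**Theorem 2 (normalized nets)** *Assume (4), and (5) with $s=1$, $t=2$. Let $K$ be a Borel function with $0\le K\le1$, and let $f_n$ be a net (2) with $Q\ge e^{-T}$ on $[0,1]^d$. Then:*

*(a) $\operatorname{ess\,sup}_{[0,1]^d}|R_{m,\Lambda}-f_n|\ge2/5$;*

*(b) if $\sup Q\le\Gamma\inf Q$ on the cube with $\Gamma\le6T/d$, then $E|R_{m,\Lambda}(X)-f_n(X)|\ge1/(3\Gamma)$;*

*(c) if the nodes are Gaussian with axis ratios at most $m$, then $E|R_{m,\Lambda}(X)-f_n(X)|\ge1/6$.*

For Gaussian nets the condition $Q\ge e^{-T}$ holds as soon as one node is centered in the cube and has all eigenvalues at least $d/T$. For the compactly supported kernels of [12], scaled so that $K\le 1$, it holds for large enough $T$ whenever the inner ellipsoids of the nodes cover the cube. The output weights are unrestricted in all three parts.

**Theorem 3 (rate of convergence)** *Fix $d\ge2$, $\alpha>0$ and $\beta\ge1$. There is $c>0$ such that for every $n\ge2$ some $R\in\mathcal G(\alpha,\beta)$ satisfies*

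$$E|R(X)-f_n(X)|\ge c\,n^{-\frac{\alpha(\beta+2)}{d-1}}(\log n)^{-4\alpha}$$

*for all standard nets (1) with $n$ integrable nodes. The same $R$ satisfies this bound for all normalized Gaussian nets (2) with $n$ nodes, $Q\ge1/n$ on the cube, and axis ratios at most $n^{1/(d-1)}$.*

Standard Gaussian nets approximate all bounded Lipschitz functions at the rate $O(n^{-1/d})$ (Mhaskar [13]). For $\alpha=\beta=1$ the best exponent for standard nets therefore lies between $1/d$ and $3/(d-1)$.

Theorem 3 has a statistical consequence. Any procedure that builds a standard net with at most $N$ nodes from $N$ training samples has worst-case MIAE on $\mathcal G(\beta,\beta)$ at least of order $N^{-\beta(\beta+2)/(d-1)}$, up to logarithms, even without noise. Multilayer nets attain $N^{-\beta/(2\beta+1)}$ up to logarithms under Gaussian noise [19]. All such RBF procedures are thus suboptimal once $d-1>(\beta+2)(2\beta+1)$.

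## 4. PROOFS

We first construct differential operators that distinguish $m^{2d}$ small cells by the position and local frequency of the target. We then show that these operators can detect only about $nm^{d+s}$ independent features of a net.

### 4.1. Cells and cutoffs

Replace each coordinate $x_k$ by $mx_k-1/2$. Types of units, axis ratios and mean values are unchanged. The cube becomes $\Omega=[-\frac12,m-\frac12]^d$ and the target becomes

$$R=\cos(\Lambda\rho),\qquad \rho(x)=\operatorname{dist}(x,\mathbb Z^d)^2 .$$

Put

$$\varepsilon=\frac1{25},\quad H=\sum_{\nu=1}^{24m}\frac1\nu,\quad B=4H+8,\quad p=4\lceil2200T\rceil,\quad J=\lceil75T\rceil,\quad \eta=\frac1{2mp}.$$

Since $H\le8\log m$ and $B\le44\log m$, a large enough absolute constant $C_0$ in (4) gives

$$p\ge200Bd,\qquad \Lambda\ge 4HJ/\eta^2.\tag{6}$$

Divide $\Omega$ into cubes of side $2\eta$, called *cells*. The center of a cell is uniquely of the form

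$$a+b/m+\tau,\qquad a,b\in\{0,\dots,m-1\}^d,$$

where each coordinate of the *offset* $\tau$ belongs to $\{-\frac12+(2c+1)\eta:\ c=0,\dots,p-1\}$. Every offset is shared by $m^{2d}$ cells. On the cell above, $\rho(x)=\|x-a\|^2$.

For a cell $V$ and $0\le j\le J$, let $V_j$ be the concentric closed cube of half-side $\eta_j=\eta(1+j/J)/2$. Thus $V_J=V$. For $1\le j\le J$ there is a smooth function $\varphi_j:\mathbb R\to[0,1]$, equal to 1 on $[-\eta_{j-1},\eta_{j-1}]$ and supported in $[-\eta_j,\eta_j]$, such that

$$\|\varphi_j^{(r)}\|_\infty\le r!\,(8HJ/\eta)^r,\qquad 0\le r\le24m.\tag{7}$$

We recall the standard construction (see Hörmander [7, Section 1.3]). Take a smooth probability density $\psi$ supported in $[-1,1]$ with $\|\psi'\|_1\le2$. Convolve the indicator of the interval $|x|\le(\eta_{j-1}+\eta_j)/2$ with the copies of $\psi$ rescaled to half-widths $\eta/(4HJ\nu)$, $\nu=1,\dots,24m$. These half-widths add up to $(\eta_j-\eta_{j-1})/2$. Placing one derivative on each of the first $r$ copies gives (7).

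For $\lambda\ge\Lambda$ and a cell $V$ with center $v$, define the smooth test function

$$\theta^\lambda_{V,j}(x)=e^{\mathrm i\lambda\rho(x)}\prod_{k=1}^d\varphi_j(x_k-v_k).$$

### 4.2. Operators that separate the cells

**Lemma 1** *There is a polynomial $L$ of degree $12m$ with $L(0)=1$, $L(j)=0$ for integers $0<|j|<m$, and*

$$\sum_{|j|<m}|L^{(r)}(j)|\le B^r\qquad\text{for all } r\ge0 .$$

*Proof.* Let $M=2m$ and

$$L(y)=\Big(1-\frac{y^2}{M^2}\Big)^{2M}\prod_{\nu=1}^M\Big(1-\frac{y^2}{\nu^2}\Big).$$

For an integer $0<j<m$ put $u=j/M\le1/2$. Then

$$|L'(j)|=\frac{(1-u^2)^{2M}}{j}\prod_{\nu=1}^j\frac{M+\nu}{M-j+\nu}\le\frac{e^{-2Mu^2}(1-u)^{-Mu}}{j}\le\frac1j,$$

because $-\log(1-u)\le2u$. The same bound holds at $-j$.

For any integer $|j|<m$, the sum of $1/|j-\zeta|$ over the roots $\zeta\ne j$ of $L$, with multiplicity, is at most $2H+4M/m=2H+8$. Factor $L(j+z)$ over its roots. Its Taylor coefficients in $z$ are bounded in modulus by those of $e^{(2H+8)z}$ if $j=0$, and by those of $|j|^{-1}ze^{(2H+8)z}$ otherwise. The sum of these majorants is dominated coefficientwise by $(1+2Hz)e^{(2H+8)z}$, and hence by $e^{Bz}$. ∎

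**Lemma 2** *Fix $\lambda\ge\Lambda$ and an offset $\tau$. There are differential operators $A_U$, indexed by the cells $U$ with offset $\tau$, with the following properties. Each is a linear combination of products of at most $24md$ factors from $x_1,\dots,x_d,\partial_1,\dots,\partial_d$. For every cell $V$ with offset $\tau$ and every $1\le j\le J$,*

$$\sum_U\big|A_U\theta^\lambda_{V,j}-\delta_{UV}\,\theta^\lambda_{V,j}\big|\le\varepsilon\, I_{V_j}\qquad\text{pointwise},\tag{8}$$

*where $I_{V_j}$ is the indicator of $V_j$ and $\delta_{UV}$ is the Kronecker symbol.*

*Proof.* We first work in one variable. Let $D=(2\mathrm i\lambda)^{-1}d/dx$, and for $a',b'\in\{0,\dots,m-1\}$ define

$$A_{a'b'}=L(x-D-a')\,L\big(m(D-\tau)-b'\big).$$

Write $\theta=e^{\mathrm i\lambda(x-a)^2}\varphi(z)$, where $\varphi=\varphi_j$ and $z=x-a-b/m-\tau$. For every smooth $u$,

$$D\big(e^{\mathrm i\lambda(x-a)^2}u\big)=e^{\mathrm i\lambda(x-a)^2}(x-a+D)u .$$

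With $S=z+D$, it follows that

$$
\begin{aligned}
e^{-\mathrm i\lambda(x-a)^2}A_{a'b'}\theta&=L(a-a'-D)\,L(b-b'+mS)\,\varphi\\
&=\sum_{r,l=0}^{12m}\frac{(-1)^rm^l}{r!\,l!}\,L^{(r)}(a-a')\,L^{(l)}(b-b')\,D^rS^l\varphi .
\end{aligned}\tag{9}
$$

The term $r=l=0$ equals $\delta_{aa'}\delta_{bb'}\varphi$. To bound the other terms we claim that

$$\|D^rS^l\varphi\|_\infty\le(r+l)!\,\eta^r(3\eta)^l,\qquad r+l\le24m.\tag{10}$$

For $l=0$ this follows from (6) and (7). Suppose it holds for $l$, and let $u=S^l\varphi$, which is supported in $|z|\le\eta$. We have

$$D^rSu=D^{r+1}u+zD^ru+\frac r{2\mathrm i\lambda}D^{r-1}u .$$

Since $1/(2\lambda)\le\eta^2$, each of the three terms is at most $(r+l+1)!\,\eta^{r+1}(3\eta)^l$ in modulus. This proves (10).

Now sum over $a',b'$ in (9). By Lemma 1 and (10),

$$
\begin{aligned}
\sum_{a',b'}\big|A_{a'b'}\theta-\delta_{aa'}\delta_{bb'}\theta\big|&\le\sum_{(r,l)\ne(0,0)}\binom{r+l}{r}(B\eta)^r(3Bm\eta)^l\\
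&\le\sum_{k\ge1}\Big(\frac{2B}p\Big)^k\le\frac{4B}p\le\frac1{50d}.
\end{aligned}
$$

In $d$ variables let $A_U$ be the product of these operators over the coordinates. The test function is also a product, with factors of modulus at most 1. Expanding the product bounds the left side of (8) by $(1+\frac1{50d})^d-1<\varepsilon$. All terms vanish outside $V_j$. ∎

### 4.3. A net can follow the target on few cells

The next lemma is the dimension count of [9], extended to Borel outer functions.

**Lemma 3** *Let $P$ be a sum of $n$ units of type $(s,t)$, with $s<d$. For any smooth functions $\theta_1,\theta_2,\dots$ supported in $\Omega$, the matrix with entries $\int P\,A_U\theta_k\,dx$ has rank at most $n(10^4t)^dm^{d+s}$.*

*Proof.* Consider one unit $F\circ q$, where $q=(q_1,\dots,q_s)$. Let $A=\sum_U\xi_UA_U$ with complex $\xi_U$, and let $A^\top$ be its formal transpose. Put $\ell=24md$. By the chain rule, for every smooth $G$ on $\mathbb R^s$,

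$$A^\top(G\circ q)=\sum_{|\gamma|\le\ell}\pi_\gamma\cdot(\partial^\gamma G)\circ q ,$$

where the polynomials $\pi_\gamma$ do not depend on $G$ and can be taken linear in $\xi$. Each factor $x_k$ or $\partial_k$ raises their degree by at most $t$, so $\deg\pi_\gamma\le t\ell$. Hence all $\pi_\gamma$ vanish when $\xi$ lies in a subspace of codimension at most

$$\binom{\ell+s}{s}\binom{t\ell+d}{d}\le(25em)^s\Big(\frac ds\Big)^s(25etm)^d\le(10^4t)^dm^{d+s}.$$

The last step uses $(d/s)^s\le e^{d/e}$ and $(25e)^2e^{1/e}<10^4$.

For such $\xi$, integration by parts gives $\int(G\circ q)\,A\theta_k\,dx=0$ for all smooth $G$. The image under $q$ of the compactly supported complex measure $A\theta_k\,dx$ is therefore zero. Thus the same integral vanishes for bounded Borel $G$. By truncation and dominated convergence it vanishes for $G=F$.

Intersect the $n$ subspaces belonging to the $n$ units. Every $\xi$ in the intersection is in the left kernel of the matrix. ∎

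Call a cell $V$ *resonant for* $(P,\lambda)$ if, for some $1\le j\le J$,

$$\Big|\int P\,\theta^\lambda_{V,j}\,dx\Big|>\varepsilon\int_{V_j}|P|\,dx.\tag{11}$$

**Lemma 4** *Let $P$ be a sum of $n$ units of type $(s,t)$, let (5) hold, and let $\lambda\ge\Lambda$. The proportion of cells resonant for $(P,\lambda)$ is at most $10^{-d}$.*

*Proof.* Fix an offset. For each resonant cell $V$ with this offset, choose $j$ satisfying (11) and write $\theta_V=\theta^\lambda_{V,j}$. Form the square matrix

$$M_{UV}=\int P\,A_U\theta_V\,dx,$$

with both indices running over these resonant cells. By (8) and (11),

$$\Big|M_{VV}-\int P\theta_V\Big|+\sum_{U\ne V}|M_{UV}|\le\varepsilon\int_{V_j}|P|<\Big|\int P\theta_V\Big| .$$

So $|M_{VV}|>\sum_{U\ne V}|M_{UV}|$ for every $V$. A strictly diagonally dominant matrix is nonsingular. By Lemma 3 and (5), its order is at most $n(10^4t)^dm^{d+s}\le10^{-d}m^{2d}$. This holds for every offset. ∎

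Each column above involves $P$ on a single cell. This is why the size of $P$ elsewhere, and hence the size of the weights, plays no role.

Now let $f=P/Q$, where $P$ and $Q>0$ are sums of at most $n$ units of type $(s,t)$. Call a cell *regular* if it is resonant neither for $(P,\Lambda)$ nor for $(Q,2\Lambda)$. Under (5), Lemma 4 shows that the proportion of irregular cells is at most $2\cdot10^{-d}$.

**Lemma 5** *Let $V$ be a regular cell.*

*(i) If $1\le j\le J$ and $\int_{V_j\setminus V_{j-1}}Q\le\varepsilon\int_{V_j}Q$, then*

$$\int_{V_j}|R-f|\,Q\ge\frac25\int_{V_j}Q .$$

*(ii) If $\sup_VQ\le\Gamma\inf_VQ$ with $\Gamma\le6T/d$, then the mean of $|R-f|$ over $V$ is at least $2/(5\Gamma)$.*

*Proof.* Put $W=\int_{V_j}Q$ and $\Delta=\int_{V_j}|RQ-P|$. The identity $Re^{\mathrm i\Lambda\rho}=(1+e^{2\mathrm i\Lambda\rho})/2$ gives

$$\Big|\int RQ\,\theta^\Lambda_{V,j}\Big|\ge\frac12\int_{V_{j-1}}Q-\frac12\Big|\int Q\,\theta^{2\Lambda}_{V,j}\Big|\ge\Big(\frac12-\varepsilon\Big)W .$$

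On the other hand,

$$\Big|\int P\,\theta^\Lambda_{V,j}\Big|\le\varepsilon\int_{V_j}|P|\le\varepsilon(W+\Delta).$$

The two integrals differ by at most $\Delta$. Hence $(1+\varepsilon)\Delta\ge(\frac12-2\varepsilon)W$, which proves (i).

The shell $V\setminus V_{J-1}$ has relative volume at most $d/(2J)$. Under the assumption of (ii), its share of $\int_VQ$ is at most $\Gamma d/(2J)\le\varepsilon$. Part (i) with $j=J$ now gives (ii). ∎

### 4.4. Proofs of the results of Section 3

*Proof of Theorem 1.* Take $P=f_n$ and $Q=1$, which is a single unit. By Lemma 5(ii), the mean error on every regular cell is at least $2/5$. At least 98 percent of the cells are regular, and $0.98\cdot2/5>1/3$. ∎

*Proof of Corollary 1.* Take $m=(2\cdot10^5t)^2$ and equality in both parts of (4). Then $\Lambda=O(d^3)$, and (5) allows $n=2^d$ whenever $s\le d/2$. This gives the Lipschitz bound and (a).

For (b) we use the finite difference device of [13]. Let $u$ be bounded by 1 on $[0,1]$, with Lipschitz constant at most $\kappa$, where $\kappa\ge1$. By Jackson's theorem, $u(x)e^{x^2}$ is within $\delta/2$ of a polynomial $\pi$ of degree $k=O(\kappa/\delta)$. The function $\pi(x)e^{-x^2}$ is a combination of the derivatives of $e^{-x^2}$ of orders $0,\dots,k$. It is therefore a uniform limit of combinations of $k+1$ translates of $e^{-x^2}$. So $O(\kappa/\delta)$ Gaussians approximate $u$ within $\delta$.

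A Gaussian in one coordinate is a uniform limit, on the cube, of nodes with diagonal matrices. Hence a first layer of $O(m\Lambda d^2/\delta)$ nodes approximates $\sum_k(\{mx_k\}-\frac12)^2$ within $\delta/(2\Lambda)$. A second layer of $O(\Lambda d/\delta)$ nodes approximates $\cos(\Lambda y)$ within $\delta/2$ for $y\in[-1,d]$. Their composition proves (b). ∎

*Proof of Theorem 2.* Let $P$ and $Q$ be the numerator and denominator of (2). We have $e^{-T}\le Q\le n\le m^d\le e^T$.

(a) In any cell,

$$\int_{V_J}Q\le2^de^{2T}\int_{V_0}Q\le e^{3T}\int_{V_0}Q .$$

If the shell condition of Lemma 5(i) failed for every $j$, we would have $\int_{V_0}Q<e^{-\varepsilon J}\int_{V_J}Q$. This is impossible because $\varepsilon J\ge3T$. So Lemma 5(i) applies to some $V_j$ in every regular cell, and the essential supremum of $|R-f_n|$ there is at least $2/5$.

(b) Apply Lemma 5(ii) to all regular cells.

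(c) Write $K_i=e^{-q_i}$ in the rescaled coordinates, and let $\sigma_i^2$ be the least eigenvalue of the rescaled matrix $\Sigma_i$. Call node $i$ *active* on a cell if $q_i\le3T$ somewhere in that cell. Call it *narrow* if $\sigma_i<10\sqrt{Td}/(mp)$.

Cells have diameter $\sqrt d/(mp)$. Since axis ratios are at most $m$, the cells on which a given narrow node is active lie in a ball of radius $20T\sqrt d/p$. A ball of radius $r\sqrt d$ has volume at most $(5r)^d$, so this ball has volume at most 1. As $\Omega$ has volume $m^d$, the proportion of cells with an active narrow node is at most $nm^{-d}\le10^{-d}$.

Consider any other cell. The inactive nodes contribute at most $ne^{-3T}\le e^{-T}Q\le Q/4$. For an active node, $\sqrt{q_i}$ varies over the cell by at most $1/(10\sqrt T)$ and stays below $2\sqrt T$. Thus $q_i$ varies by at most $2/5$. It follows that $Q$ varies over the cell by a factor of at most $\frac43e^{2/5}<2$.

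Lemma 5(ii), with $\Gamma=2$, now gives mean error at least $1/5$ on all cells except a proportion of at most $3\cdot10^{-d}$. Finally, $0.97/5>1/6$. ∎

*Proof of Theorem 3.* We return to the original coordinates. Take

$$m=\Big\lceil\big(n(2\cdot10^5)^d\big)^{1/(d-1)}\Big\rceil$$

and equality in both parts of (4). Then (5) holds with $s=1$, $t=2$, and $\Lambda=O(m^2\log^4m)$. The normalized nets in the statement satisfy the assumptions of Theorem 2(c).

Let $h_0$ be a smooth function of period 1 that equals $(y-\frac12)^2$ on $[\frac14,\frac34]$. Put

$$h(y)=c_1m^{-\beta}h_0(my),\qquad \omega=\Lambda m^\beta/c_1,\qquad g(y)=c_2\,\omega^{-\alpha}\cos(\omega y).$$

For small enough $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, the function $R(x)=g(\sum_kh(x_k))$ belongs to $\mathcal G(\alpha,\beta)$. It equals $c_2\omega^{-\alpha}R_{m,\Lambda}$ on the set where $\{mx_k\}\in[\frac14,\frac34]$ for all $k$. This set has measure $2^{-d}$ and is a union of cells, because 4 divides $p$.

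Dividing $f_n$ by $c_2\omega^{-\alpha}$ changes only its weights. The cellwise bounds in the proofs of Theorems 1 and 2(c) therefore give

$$E|R(X)-f_n(X)|\ge\frac{c_2\,\omega^{-\alpha}}5\big(2^{-d}-3\cdot10^{-d}\big).$$

Since $\omega=O(m^{\beta+2}\log^4m)$ and $m=O(n^{1/(d-1)})$, the theorem follows. ∎

## 5. CONCLUSIONS

Giving every node its own receptive field matrix does not allow a standard RBF net to exploit generalized additive structure at a dimension-free rate. No choice of radial function, weights or learning procedure changes this. On the explicit functions of Corollary 1, a second hidden layer reduces the number of nodes from exponential to polynomial. Normalized nets obey corresponding lower bounds under the conditions of Theorem 2.

Two questions are not settled here. The exact exponent for Lipschitz components is only known to lie between $1/d$ and $3/(d-1)$. For normalized nets, we have not removed the lower bound on the denominator, and we have not obtained the MIAE bound when the fields are arbitrarily elongated and the denominator varies strongly.

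## 6. REFERENCES

1. C. Bortolotto, F. Ganacim and R.I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800, 2026.
2. A. Daniely, "Depth separation for neural networks," *Proc. Conference on Learning Theory*, pp. 690-696, 2017.
3. "Depth separation and sharp approximation bounds under product distributions," preprint, arXiv:2612.41251.
4. R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *Proc. Conference on Learning Theory*, pp. 907-940, 2016.
5. P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, "On best approximation by multivariate ridge functions with applications to generalized translation networks," arXiv:2412.08453.
6. F. Girosi and G. Anzellotti, "Rates of convergence for radial basis functions and neural networks," *Artificial Neural Networks for Speech and Vision*, R.J. Mammone, Ed., Chapman and Hall, London, pp. 97-113, 1993.
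7. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.
8. J.L. Horowitz and E. Mammen, "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," *Annals of Statistics*, vol. 35, pp. 2589-2619, 2007.
9. N. Kayal, "An exponential lower bound for the sum of powers of bounded degree polynomials," *Electronic Colloquium on Computational Complexity*, Report TR12-081, 2012.
10. A. Krzyżak, T. Linder and G. Lugosi, "Nonparametric estimation and classification using radial basis function nets and empirical risk minimization," *IEEE Trans. on Neural Networks*, vol. 7, pp. 475-487, 1996.
11. V. Maiorov, "On best approximation of classes by radial functions," *Journal of Approximation Theory*, vol. 120, pp. 36-70, 2003.
12. J. Mazurek, A. Krzyżak and A. Cichocki, "Rates of convergence of the recursive radial basis function networks," *Proc. IEEE ICASSP*, 1997.
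13. H.N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation*, vol. 8, pp. 164-177, 1996.
14. H.N. Mhaskar and T. Poggio, "Deep vs. shallow networks: an approximation theory perspective," *Analysis and Applications*, vol. 14, pp. 829-848, 2016.
15. J. Park and I.W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation*, vol. 3, pp. 246-257, 1991.
16. T. Poggio and F. Girosi, "Networks for approximation and learning," *Proc. IEEE*, vol. 78, pp. 1481-1497, 1990.
17. I. Safran, "Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.
18. I. Safran, D. Reichman and P. Valiant, "Depth separations in neural networks: separating the dimension from the accuracy," arXiv:2402.07248, 2024.
19. J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Annals of Statistics*, vol. 48, pp. 1875-1897, 2020.
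20. L. Venturi, S. Jelassi, T. Ozuch and J. Bruna, "Depth separation beyond radial functions," *Journal of Machine Learning Research*, vol. 23, 2022.
21. A.G. Vitushkin and G.M. Henkin, "Linear superpositions of functions," *Russian Mathematical Surveys*, vol. 22, pp. 77-125, 1967.
22. L. Xu, A. Krzyżak and A.L. Yuille, "On radial basis function nets and kernel regression: statistical consistency, convergence rates, and receptive field size," *Neural Networks*, vol. 7, pp. 609-628, 1994.
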